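# Most Influential Subset Selection: Dimension-Free Guarantees and Their Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

How much of the worst-case collective influence in a dataset can an efficient algorithm expose? For Most Influential Subset Selection (MISS), greedy heuristics can fail completely, and the known guarantees require low dimension, special designs, or distributional assumptions. We answer the question for least squares in arbitrary dimension. We give a deterministic polynomial-time algorithm that removes at most $k$ of $n$ samples and has approximation ratio $(Cn/k)^T$, up to an exponentially small additive term. Here $T$ is the interaction order of the optimal subset, which is logarithmic in its normalized effect when its removal leaves the design well conditioned. In particular, MISS has a constant-factor approximation whenever a fixed fraction of the data can be removed stably and with a non-vanishing effect. The algorithm alternates between refitting the model and rounding a semidefinite program. Under the Small-Set Expansion Hypothesis, we show that the base $n/k$ cannot be replaced by any smaller power of $n/k$. Together, the two results identify the optimal approximation exponent of MISS.

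## 1 Introduction

A conclusion that changes when one percent of the data is removed deserves scrutiny (Broderick et al., 2020). Finding the samples responsible is the MISS problem. It is difficult because samples interact: a group can have a large effect even though each of its members has none.

Hu et al. (2024) studied this difficulty in linear regression. They proved that one-pass greedy heuristics fail through amplification and cancellation, and that adaptive refitting repairs one such failure for subsets of size two. They expected approximate MISS to be hard as well, and conjectured a trade-off between solution quality and computation. Their work leaves open whether an efficient method can handle interactions of arbitrary order, and what the best such method can achieve.

**Contributions.** We address both questions for least squares with a linear target.

- We give a polynomial-time algorithm whose approximation ratio depends only on the removed fraction $k/n$ and the interaction order (Theorem 4.1). It needs no model for the data and no bound on the dimension. To our knowledge, it is the first guarantee of this kind for MISS.
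- We determine the optimal exponent. Suppose that removing an $\alpha$ fraction of the samples destroys at most a $\rho$ fraction of the curvature in any direction, and that a normalized effect $\varepsilon$ is attainable. In the asymptotic regime of Theorem 3.2 and Corollary 4.2, and under the Small-Set Expansion Hypothesis, the best effect that can be guaranteed in polynomial time is
$$\varepsilon^{\,1+\frac{\log\alpha}{\log\rho}+o(1)}.$$
- We give a general mechanism by which adaptivity helps. An interaction of order $T$ can be turned into a first-order influence by $O(T)$ suitably chosen refits (Proposition 4.5).

## 2 Preliminaries

### 2.1 Problem statement

Let $X\in\mathbb R^{n\times d}$ have full column rank and let $y\in\mathbb R^n$. An intercept is allowed but not required. Write $N=X^\top X$ and $\hat\theta=N^{-1}X^\top y$. For the target $x_{\rm test}^\top\theta$, define
$$H=XN^{-1}X^\top,\qquad r=X\hat\theta-y,\qquad a=XN^{-1}x_{\rm test},\qquad \sigma=\|a\|\,\|r\|.$$
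Unmarked norms are Euclidean or operator norms. The influence estimate of sample $i$ is $a_ir_i$. We measure effects in units of $\sigma$, which is $\sqrt{n-d}$ times the classical standard error of the target. We assume $\sigma>0$, since otherwise all effects vanish.

A set $S\subseteq[n]$ is *admissible* if the remaining rows $X_{-S}$ have full column rank, or equivalently if $\|H_{SS}\|<1$. Let $\hat\theta_{-S}$ be the fit without $S$. For $1\le k<n$, the $k$-MISS problem is
$$\mathrm{OPT}_k=\max_{|S|\le k}A_{-S},\qquad A_{-S}=x_{\rm test}^\top(\hat\theta_{-S}-\hat\theta),$$
where $S$ ranges over admissible sets. Running times count arithmetic operations. Semidefinite programs (SDPs) are only solved approximately.

### 2.2 Interaction order

Our starting point is the expansion of Hu et al. (2024, Proposition 3.2 and Remark 3.3):
$$A_{-S}=a_S^\top(I-H_{SS})^{-1}r_S=\sum_{t\ge1}a_S^\top H_{SS}^{\,t-1}r_S.\tag{1}$$
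The $t$-th term has magnitude at most $\sigma\|H_{SS}\|^{t-1}$.

**Definition 2.1 (Interaction order).** Let $S$ be admissible with $A_{-S}\ne0$, and put $\rho_S=\max\{\|H_{SS}\|,k/n\}$. The *interaction order* $T(S)$ is the least integer $T\ge1$ such that
$$\frac{\sigma\rho_S^T}{1-\rho_S}\le\frac{|A_{-S}|}{2}.$$

Thus the terms of (1) beyond order $T(S)$ account for at most half of the effect.

**Definition 2.2 (Stable instances).** For $\alpha,\rho,\varepsilon\in(0,1)$, an *$(\alpha,\rho,\varepsilon)$-instance* is one with $k=\lceil\alpha n\rceil$, with $\|H_{SS}\|\le\rho$ for all $|S|\le k$, and with $\mathrm{OPT}_k\ge\varepsilon\sigma$.

The second condition says that $X_{-S}^\top X_{-S}\succeq(1-\rho)N$ after every permitted removal.

## 3 Barriers to approximating the most influential subset

Stability does not rescue the usual heuristics. The following example is constructed in Appendix A.2.

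**Proposition 3.1.** *There are constants $\alpha,\rho,\varepsilon$ and arbitrarily large $(\alpha,\rho,\varepsilon)$-instances in which the first two terms of (1) vanish for every $S$, and $A_{-S}=0$ whenever $|S|\le2$.*

On these instances, any method that selects samples with positive influence estimates or positive individual effects returns the empty set, whether or not it is adaptive. The second-order approximation of Basu et al. (2020) is identically zero.

We next bound what any efficient algorithm can do. The Small-Set Expansion Hypothesis (SSEH) of Raghavendra and Steurer (2010) asserts that for every $\delta>0$ there is a $\delta'>0$ for which the following two cases are NP-hard to distinguish: some vertex set of volume $\delta'$ in a given graph has edge expansion at most $\delta$, or every such set has expansion at least $1-\delta$.

**Theorem 3.2.** *Assume SSEH and $\mathrm P\ne\mathrm{NP}$. Fix $b>1$, $\xi\in(0,1)$ and $L\ge16b/\xi$. Let $\alpha$ be a sufficiently small constant, and put $\rho=\alpha^{1/b}$ and $\varepsilon=\alpha^L$. Then no polynomial-time algorithm finds, on every $(\alpha,\rho,\varepsilon)$-instance, a set of size at most $k$ with effect at least $\varepsilon^{1+b-\xi}\sigma$.*

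The proof is in Appendix A.3. It connects the label to the target through a chain of about $bL$ layers of samples. Within each layer the samples cancel in pairs, so an effect arises only when a removal unbalances every layer. Removing the samples indexed by a small non-expanding set transmits a factor of order $\rho$ per layer. Conversely, any removal that transmits much more than $\alpha\rho$ per layer reveals a poorly expanding set.

> **Takeaway:** Even when every permitted removal leaves the regression well conditioned, each order of interaction can cost an efficient algorithm a factor of nearly $n/k$.

## 4 Guarantees for adaptive refitting

Our main result shows that the loss found in Section 3 is essentially the only one.

**Theorem 4.1.** *There are an absolute constant $c>0$ and a deterministic polynomial-time algorithm with the following property. Given $(X,y,x_{\rm test},k)$, it returns an admissible set $\hat S$ with $|\hat S|\le k$ such that*
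$$A_{-\hat S}\ \ge\ \Big(\frac{ck}{n}\Big)^{T(S)}|A_{-S}|-2^{-k}\sigma$$
*for every admissible $S$ with $A_{-S}\ne0$.*

The algorithm is not told $T(S)$, and the degree of its running time does not depend on it. Only the conditioning of the comparison set $S$ enters the bound.

**Corollary 4.2.** *On $(\alpha,\rho,\varepsilon)$-instances with fixed parameters, one can find in polynomial time a set $\hat S$ of size at most $k$ with the following guarantees.*

1. *If $\varepsilon\le1/2$, then $A_{-\hat S}\ge\varepsilon^{C}\,\mathrm{OPT}_k$, where $C$ depends only on $\alpha$ and $\rho$.*
2. *For the parameters of Theorem 3.2, $A_{-\hat S}\ge\varepsilon^{1+b+\xi}\sigma$.*

*Proof.* Apply Theorem 4.1 to an optimal set $S$. In part 1, $T(S)=O_{\alpha,\rho}(\log(1/\varepsilon))$ for large $n$. In part 2, $T(S)\le bL+2$ once $k/n\le\rho\le1/4$, and $(c\alpha)^{bL+2}\ge2\varepsilon^{b+\xi}$ for small $\alpha$. In both parts the term $2^{-k}\sigma$ is negligible for large $n$, and bounded $n$ is handled by enumeration. ∎

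By Theorem 3.2, the same calculation rules out replacing $k/n$ in Theorem 4.1 by $(k/n)^{1-\xi}$ for any fixed $\xi>0$.

### 4.1 A relaxation of collective influence

**Setup and notation.** Rescale so that $\|a\|=\|r\|=1$. Let $M\ge32$ be the absolute constant fixed in Appendix B.1, and let
$$0<\eta\le\eta_0:=(24M)^{-2},\qquad \gamma=\eta/M,\qquad\omega=M\eta.$$
We first work with small reweightings. For $\|u\|_\infty\le\eta$, give sample $i$ the weight $1-u_i$. Let $\hat\theta(u)$ be the weighted fit, and let $A(u)=x_{\rm test}^\top(\hat\theta(u)-\hat\theta)$. With $D_u=\operatorname{diag}(u)$ and $N_u=X^\top(I-D_u)X$, put
$$H(u)=XN_u^{-1}X^\top,\qquad a(u)=XN_u^{-1}x_{\rm test},\qquad r(u)=X\hat\theta(u)-y.$$

A *state* is a pair $(U,u)$ in which $\|u\|_\infty\le\eta$ and $u$ vanishes on $U$. The weights of samples in $U$ are still free, and the others are frozen. Within a state, $H,a,r$ denote the restrictions of $H(u),a(u),r(u)$ to $U$, and $R=\|r\|$.

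A *field* $f$ assigns a Euclidean vector $f(i)$ to each $i\in U$. We write $|f|\in\mathbb R^U$ for the vector of their lengths and $\|f\|$ for the norm of $|f|$. Matrices act on fields by $(Hf)(i)=\sum_jH_{ij}f(j)$. We regard a real vector as a field along a fixed unit direction.

**Definition 4.3 (Relay).** A *relay of length $t$* consists of fields $f_1,\dots,f_t$ and $z_1,\dots,z_{t-1}$ such that
$$f_1=a,\qquad |z_l|\le\gamma|f_l|\ \text{ entrywise},\qquad f_{l+1}=Hz_l.$$
Its *value* is $\langle|f_t|,|r|\rangle$. The *potential* $\Phi$ of a state is the supremum of the values of its relays. We write $\Phi_0$ for the potential of the initial state $([n],0)$.

Taking $z_l=\gamma\mathbf 1_Sf_l$ in the initial state shows that the potential controls every term of (1):
$$|a_S^\top H_{SS}^{\,t-1}r_S|\le\gamma^{1-t}\Phi_0.\tag{2}$$

For each $t\ge2$, the best relay is found by an SDP in the Gram matrices $Z_l\succeq0$ of the fields $z_l$:
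$$\max\ \sum_i|r_i|\sqrt{(HZ_{t-1}H)_{ii}}\quad\text{subject to}\quad (Z_1)_{ii}\le\gamma^2a_i^2,\quad (Z_{l+1})_{ii}\le\gamma^2(HZ_lH)_{ii}.$$
In every state $\|H\|,\|a\|,R\le2$ (Appendix B.1), so a relay of length $t$ has value at most $2(2\gamma)^{t-1}R$. Hence $\Phi\le2R$, and only lengths $O(\log(8/\Phi))$ matter. A relay of value at least $\Phi/2$ can therefore be found in time polynomial in $n$ and $\log(8/\Phi)$. Small constraint violations are repaired by shrinking the vectors $z_l(i)$ in order of increasing $l$.

### 4.2 Rounding by refitting

A relay may treat the same sample differently at different positions. An actual reweighting uses the same weights throughout (1), so different paths and different orders can cancel. We prevent this by fixing one block of weights at a time and then refitting. The block is chosen to contain almost all of the squared residual while the relay's fields are small on it. Freezing it then leaves the rest of the relay nearly intact.

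**Lemma 4.4 (One refit).** *Given a state with $\Phi>0$, one can compute a number $g\ge0$ and an "exit" $u^\circ$ with $\|u^\circ\|_\infty\le\eta$ and $A(u^\circ)\ge A(u)+g$. Moreover, one of the following holds.*

1. *$g\ge\eta\Phi/8$.*
2. *One also obtains a state $(U',u')$ with*
$$\Phi'\ge\Phi/8,\qquad R'\le3\omega R,\qquad A(u')\ge A(u)-g/2.$$

*The time is polynomial in $n$ and $\log(8/\Phi)$.*

The proof is in Appendix B.2. The second outcome cannot occur many times, because it shrinks the upper bound $2R$ much faster than the potential.

**Proposition 4.5.** *Suppose $\Phi_0>0$. Using at most $1+2\log(2/\Phi_0)/\log(1/\eta)$ applications of Lemma 4.4, one finds $u$ with $\|u\|_\infty\le\eta$ and*
$$A(u)\ge\frac\eta8\Big(\frac{\Phi_0}{2}\Big)^{1+8/\log_2(1/\eta)}.$$

*Proof.* Start from $([n],0)$ and apply the lemma until the first outcome occurs. If state $j$ is reached, then
$$8^{-j}\Phi_0\le\Phi_j\le2R_j\le2(3\omega)^j.$$
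Since $24\omega\le\sqrt\eta$, the last state has index $m\le2\log(2/\Phi_0)/\log(1/\eta)$. Its gain satisfies $g_m\ge\eta8^{-m-1}\Phi_0$.

Choose $j\le m$ to maximize $2^{-j}g_j$. Then $\sum_{i<j}g_i\le g_j$, so the exit from state $j$ has effect at least
$$g_j-\tfrac12\sum_{i<j}g_i\ \ge\ \tfrac12g_j\ \ge\ 2^{-m-1}g_m\ \ge\ \eta16^{-m-1}\Phi_0.$$
Substituting the bound on $m$ gives the claim. ∎

### 4.3 From weights to a subset

Deleting samples independently according to their weights gives a biased fit when leverage scores are large. Tilting the distribution by a determinant removes this bias, as in volume sampling (Dereziński and Warmuth, 2018). We prove the next lemma in Appendix B.3.

**Lemma 4.6.** *If $\|u\|_\infty\le\eta\le k/(22n)$, one can find in deterministic polynomial time an admissible set $\hat S$ with $|\hat S|\le k$ and $A_{-\hat S}\ge A(u)-2^{-k}$.*

*Proof of Theorem 4.1.* Set $\eta=\eta_0k/n$. Fix $S$, and write $T=T(S)$ and $\Delta=|A_{-S}|$. By (1), (2) and Definition 2.1,
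$$\Delta/2\le\sum_{t=1}^T\gamma^{1-t}\Phi_0\le2\gamma^{1-T}\Phi_0,\qquad\text{so}\qquad\Phi_0\ge\gamma^{T-1}\Delta/4.$$
We also have $\Delta\ge2(k/n)^T\ge2\eta^T$ and $\gamma\ge\eta^2$. Hence $\Phi_0/2\ge\eta^{3T}$. Proposition 4.5 therefore takes at most $6T+1$ steps and gives
$$A(u)\ge\frac\eta8\cdot\frac{\gamma^{T-1}\Delta}{8}\cdot2^{-24T}\ge\Big(\frac{ck}{n}\Big)^T\Delta,\qquad c=\frac{\eta_0}{2^{30}M}.$$
Lemma 4.6 now yields the stated guarantee.

To bound the running time, first estimate $\Phi_0$ to additive error $2^{-k-2}$. This certifies either $\Phi_0\le2^{-k}$ or $\Phi_0\ge2^{-k-1}$. In the first case return $\varnothing$, which suffices because $(ck/n)^T\Delta\le\Phi_0$. In the second case there are $O(k)$ states, each with potential at least $2^{-O(k)}$, so the total time is polynomial. ∎

> **Takeaway:** When refitting is guided by the relay relaxation, it exposes interactions of every order. It loses a factor $O(n/k)$ per order, regardless of the dimension.

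## 5 Discussion

**The extent of cancellation.** Theorem 4.1 compares a positive effect with $|A_{-S}|$, and it places no limit on $|S|$. So if any well-conditioned removal lowers the target by $\varepsilon\sigma$, then for large $n$ some removal of one percent of the data raises it by $\mathrm{poly}(\varepsilon)\,\sigma$. Cancellation cannot confine sensitivity to one direction or to large subsets.

**Certificates for reweighting.** The expansion $A(u)=\sum_{t\ge1}r^\top D_u(HD_u)^{t-1}a$ gives $|A(u)|\le\gamma\Phi_0$ whenever $\|u\|_\infty\le\gamma/2$. Proposition 4.5 matches this certificate at a radius larger by a constant factor, up to a constant and an exponent that tends to one as the radius shrinks.

**Limitation and future direction.** The constants are far too large for the algorithm to be practical as stated. The guarantee weakens when $k/n$ is very small or the optimal removal is nearly singular. The lower bound is conditional, uses designs without an intercept, and matches the upper bound only asymptotically. We do not know an analogue of Lemma 4.4 for non-quadratic losses.

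## 6 Related work

**Heuristics for MISS.** Broderick et al. (2020) select samples by influence estimates, and Kuschnig et al. (2021) refit after each removal. Hu et al. (2024) and Huang et al. (2024) analyze how such methods fail. Weiner et al. (2026) accelerate the adaptive greedy algorithm. Their guarantee is agreement with that algorithm, and does not concern the optimum.

**Provable algorithms.** Moitra and Rohatgi (2023) compute a fractional stability measure in time $n^{O(d^3)}$ and show, under the Exponential Time Hypothesis, that the exponent must grow with $d$. Freund and Hopkins (2023) give exact algorithms for binary treatments and spectral bounds for general designs. Konrad and Kuschnig (2026) solve the problem exactly for one regressor with fixed residualized inputs. Rubinstein and Hopkins (2025) give high-dimensional certificates that are tight under distributional assumptions, and Azar et al. (2025) bound removal effects for random designs. None of these gives a polynomial-time worst-case approximation ratio in arbitrary dimension.

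**Broader context.** We use the algorithmic Grothendieck inequality of Alon and Naor (2006). If each position in a relay could use separate weights, a constant loss per position would follow from Krivine's (1974) lattice form of that inequality. Lemma 4.4 is what permits a single set of weights. The relaxation is also related to the diagonal scaling bounds of robust control (Doyle, 1982). Our lower bound draws on the link between small-set expansion and sparse vectors (Barak et al., 2012), which Hopkins and Li (2019) applied to robust mean estimation. Its level-set step is a local Cheeger argument (Steurer, 2010), and repeatedly deleting non-expanding sets is a standard device in that literature.

## 7 Conclusion

MISS in least squares has a polynomial-time approximation whose quality is governed by the interaction order and the removed fraction. A number of refits proportional to the interaction order suffices, and under SSEH the resulting exponent is optimal.

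## A Omitted details from Section 3

### A.1 Preparation work

Consider a weighted graph on $V$ with stationary measure $\mu$ and random-walk operator $G$. In this appendix, norms and inner products of functions on $V$ are taken with respect to $\mu$. Write $G(P,P)=\langle\mathbf 1_P,G\mathbf 1_P\rangle$. For $Z\subseteq V$, let $G_Z$ be $G$ with the rows and columns in $Z$ set to zero. It is self-adjoint, preserves nonnegativity, and is a contraction on $L^1$ and $L^2$.

Fix $b>1$ and integers $t\ge3$, $s\ge1$ and $p$ with $1-1/p>1/b$. Throughout, $\alpha$ is sufficiently small in terms of all fixed parameters. Put $\rho=\alpha^{1/b}$, $\lambda=\rho/5$ and $Q=G_Z^s$.

**The dataset.** A sample is a vector in $\mathcal V_0\oplus\dots\oplus\mathcal V_t$, where $\mathcal V_0=\mathcal V_t=\mathbb R$ and the other blocks are copies of $L^2(\mu)$. Block $t$ is the label, and the target is the coefficient of block $0$. Using the orthonormal basis $e_v=\mathbf 1_v/\sqrt{\mu(v)}$, define $q_{l,v}\in\mathcal V_l$ by
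$$q_{0,v}=q_{t,v}=\sqrt{\mu(v)},\qquad q_{l,v}=Qe_v\quad(0<l<t).$$
There are two kinds of samples.

- *Background.* Each block supports $n_0$ samples $\chi/\sqrt{n_0}$, where $\chi$ runs through a $2p$-wise independent family of unbiased sign vectors. Such families can be built in polynomial time (Alon et al., 1986). We repeat them so that $n_0\ge|V|/\alpha$.
- *Layers.* For each $1\le l\le t$, each $v\in V$ and each sign, there are $n_v=\lceil n_0\mu(v)\rceil$ copies of $\sqrt{\lambda/n_v}\,(q_{l-1,v}\pm q_{l,v})$.

Since $n_0\le\sum_vn_v\le2n_0$, the budget $k=\lceil\alpha n\rceil$ satisfies $3t\alpha n_0\le k\le6t\alpha n_0$.

**Stability.** The background has Gram matrix $I$. The layers have a block diagonal Gram matrix of norm at most $4\lambda$. Hence $N\succeq I$ and $\hat\theta=0$. Also $\|a\|^{-2}=\|r\|^2=1+2\lambda$, so $\sigma=1$.

For a unit vector $x$ we have $\mathbb E\langle\chi,x\rangle^{2p}\le(2p)^p$. By Hölder's inequality, any $k$ background samples have a Gram matrix of norm at most $2p(6t\alpha)^{1-1/p}\le\lambda/2$. Thus $\|H_{SS}\|\le4.5\lambda<\rho$ for all $|S|\le k$.

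**The effect of a removal.** Fix $|S|\le k$. Let $D_l(v)$ be the number of removed $+$ copies of $(l,v)$ minus the number of removed $-$ copies, divided by $n_v$. Then $|D_l|\le1$ and $\|D_l\|_1\le k/n_0\le6t\alpha$. The Gram matrix $\Gamma$ of the remaining samples is block tridiagonal, with
$$\Gamma_{l-1,l}=-\lambda C_l,\qquad C_l=\sum_vD_l(v)\,q_{l-1,v}q_{l,v}^\top.$$
For $1<l<t$ we have $C_l=QD_lQ$, where $D_l$ acts by multiplication. The end blocks $C_1^\top$ and $C_t$ are the functions $QD_1$ and $QD_t$. All $C_l$ have norm at most one.

Invert the principal submatrix of $\Gamma$ on blocks $0,\dots,l$, and let $J_l$ be the last diagonal block of the inverse. Since $(1-\lambda)I\preceq\Gamma\preceq(1+4\lambda)I$, we have $\|J_l-I\|\le\rho$. With the convention $\theta_t=-1$, the first $l+1$ blocks of normal equations give $\theta_l=\lambda J_lC_{l+1}\theta_{l+1}$. Therefore
$$A_{-S}=-\lambda^tJ_0C_1J_1C_2\cdots J_{t-1}C_t.\tag{3}$$

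**Lemma A.1.** *Suppose $P\subseteq V\setminus Z$ has $\mu(P)\le\alpha$ and $G(P,P)\ge\alpha/8$. Then $\mathrm{OPT}_k\ge c_{s,t}\,\alpha\rho^t$, where $c_{s,t}>0$ depends only on $s$ and $t$.*

*Proof.* Take $D_l=\mathbf 1_P$ for $l<t$ and $D_t=-\mathbf 1_P$. This removes at most $t(\alpha n_0+|V|)\le k$ samples. Let $\Pi$ denote multiplication by $\mathbf 1_P$. Two applications of Jensen's inequality to spectral measures give
$$-C_1\cdots C_t=\langle\mathbf 1_P,(\Pi Q^2\Pi)^{t-1}\mathbf 1_P\rangle\ge\mu(P)\Big(\frac{G(P,P)}{\mu(P)}\Big)^{2s(t-1)}\ge\mu(P)\,8^{-2st}.$$
Since $\|C_1\|,\|C_t\|\le\sqrt{\mu(P)}$, inserting the factors $J_l$ changes this product by at most $\mu(P)((1+\rho)^t-1)$. For small $\alpha$ this is less than half of the lower bound. Finally, $\mu(P)\ge G(P,P)\ge\alpha/8$. ∎

**Lemma A.2.** *Fix $\zeta\in(0,1)$ with $s\ge8/\zeta$. Given a removal with $\|C_l\|\ge\alpha^{1-\zeta}$ for some $1<l<t$, one can find in polynomial time a nonempty $P\subseteq V\setminus Z$ with*
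$$\mu(P)\le\alpha^{\zeta/2},\qquad G(P,P)\ge\alpha^{3/s}\mu(P).$$

*Proof.* We have $\|C_l\|\le\|Q|D_l|^{1/2}\|^2$. Let $\psi$ be a top unit right singular vector of $Q|D_l|^{1/2}$, and put $f=|D_l|^{1/2}|\psi|\mathbf 1_{V\setminus Z}$. Then
$$\|f\|_2\le1,\qquad\|f\|_1^2\le6t\alpha,\qquad\|G_Z^sf\|_2^2\ge\alpha^{1-\zeta}.$$
Write $f_i=G_Z^if$. The norms $\|f_i\|_2$ are nonincreasing, and some $i<s$ has $\|f_{i+1}\|_2^2\ge\alpha^{1/s}\|f_i\|_2^2$. Put $h=f_i+f_{i+1}$ and $\kappa=\alpha^{1/s}/2$. Since all these functions are nonnegative and vanish on $Z$,
$$\langle h,Gh\rangle\ge2\|f_{i+1}\|_2^2\ge\kappa\|h\|_2^2,\qquad\|h\|_1^2/\|h\|_2^2\le24t\alpha^\zeta.$$

Let $g=(h-\tau)_+$, where $\tau=\kappa\|h\|_2^2/(4\|h\|_1)$. Then
$$\langle g,Gg\rangle\ge\langle h,Gh\rangle-2\tau\|h\|_1\ge\tfrac\kappa2\|h\|_2^2\ge\tfrac\kappa2\|g\|_2^2,$$
and in particular $g\ne0$. By Markov's inequality, $\mu(\operatorname{supp}g)\le192t\alpha^{\zeta-1/s}\le\alpha^{\zeta/2}$.

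For a random edge $(v,w)$, the Cauchy–Schwarz inequality gives
$$\langle g,Gg\rangle^2\le2\|g\|_2^2\;\mathbb E\min\{g(v)^2,g(w)^2\}.$$
In terms of the level sets $P_x=\{g^2>x\}$, this yields
$$\int_0^\infty G(P_x,P_x)\,dx\ge\frac{\kappa^2}{8}\int_0^\infty\mu(P_x)\,dx.$$
Since $\kappa^2/8\ge\alpha^{3/s}$, one of the nonempty level sets has the required properties. ∎

### A.2 Proof of Proposition 3.1

Take $b=2$, $t=3$, $s=1$ and $Z=\varnothing$. Let $1/\alpha$ be a large integer, and let the graph consist of $1/\alpha$ isolated loops of equal weight. Lemma A.1 applies to a single vertex, and $n_0$ can be arbitrarily large.

By (3), a removal has no effect unless it meets all three layers. Samples with $a_i\ne0$ have covariates only in blocks $0$ and $1$, while samples with $r_j\ne0$ have none in those blocks. Since $N$ is block diagonal, $a_ir_i=0$ and $a_iH_{ij}r_j=0$ for all $i,j$. ∎

### A.3 Proof of Theorem 3.2

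We use Theorem 3.5 of Raghavendra et al. (2012), with its noise parameter fixed to a small absolute constant. Its soundness is stated in terms of Gaussian noise stability, which is at most $x^{2/(1+\varrho)}$ at measure $x$ and correlation $\varrho$. This gives the following statement. There is an absolute constant $c_1\in(0,1)$ such that, under SSEH, for every integer $q\ge2$ and every $\delta>0$ it is NP-hard to distinguish:

- **Yes:** some $P$ has $\mu(P)=1/q$ and $G(P,P)\ge\mu(P)/2$.
- **No:** every $P$ has $G(P,P)\le\mu(P)^{1+c_1}+\delta$.

Set
$$t=\lfloor b(L-2)\rfloor,\qquad\zeta=\frac{\xi}{2b},\qquad s=\Big\lceil\frac{8}{c_1\zeta}\Big\rceil,\qquad q=\lceil1/\alpha\rceil,\qquad\delta=\alpha^3.$$
Call $S$ *successful* if $|S|\le k$ and $A_{-S}\ge\varepsilon^{1+b-\xi}$. By (3), $|A_{-S}|\le\rho^t\prod_{l=2}^{t-1}\|C_l\|$. Since $t/b\ge L-3$ and $L\ge16b/\xi$, a successful set satisfies
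$$\prod_{l=2}^{t-1}\|C_l\|\ge\alpha^{L(b-\xi)+3}\ge\alpha^{(1-\zeta)(t-2)}.$$
Lemma A.2 therefore applies to every successful set.

Suppose that an algorithm as in the theorem exists. Start with $Z=\varnothing$, and repeat the following while $\mu(Z)<\alpha^2$.

1. Build the dataset from $G_Z$, and run the algorithm up to its time bound.
2. If its output is not successful, answer No.
3. Otherwise, add the set given by Lemma A.2 to $Z$.

If the loop ends, answer Yes. There are at most $|V|$ rounds.

In the Yes case, $G(P\setminus Z,P\setminus Z)\ge\alpha/4-2\alpha^2\ge\alpha/8$ in every round. Lemma A.1 gives $\mathrm{OPT}_k\ge c_{s,t}\alpha^{L-1}\ge2\varepsilon$. Every dataset is thus an $(\alpha,\rho,\varepsilon)$-instance, and the procedure answers Yes.

Conversely, suppose that the procedure answers Yes. Then $\alpha^2\le\mu(Z)\le2\alpha^{\zeta/2}$. The sets added to $Z$ are disjoint, so $G(Z,Z)/\mu(Z)\ge\alpha^{3/s}\ge\alpha^{3c_1\zeta/8}$. In the No case this ratio is at most $2\alpha^{c_1\zeta/2}+\alpha$, which is smaller. So the procedure distinguishes the two cases.

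All Gram matrices above are uniformly well conditioned, and the thresholds are constants with slack. The data can therefore be rounded to rationals with polynomially many bits. ∎

## B Omitted details from Section 4

### B.1 Preparation work

**Refitting identities.** Fix a state $(U,u)$ and a vector $e$ supported on $U$ with $\|e\|_\infty\le\eta$. Put $E=D_e$. Let $H^+,a^+,r^+$ be the restrictions to $U$ of $H(u+e),a(u+e),r(u+e)$. The resolvent identity and the normal equations give
$$H^+=H+H^+EH=H+HEH^+,\qquad a^+=a+H^+Ea,\qquad r^+=r+H^+Er,\tag{4}$$
and $A(u+e)-A(u)=(a^+)^\top Er$. All weights are at least $1-\eta$, so $\|H\|,\|H^+\|\le2$. Consequently,
$$A(u+e)-A(u)\ge a^\top Er-2\|Ea\|\,\|Er\|.\tag{5}$$
Applying (4) in the initial state also shows that $\|a(u)\|,\|r(u)\|\le1+2\eta\le2$.

**Grothendieck's inequality.** For a real matrix $K$, let $\operatorname{sdp}(K)$ be the maximum of $\sum_{ij}K_{ij}\langle p_i,q_j\rangle$ over vectors of length at most one. Both of the following can be done in deterministic polynomial time.

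- **(G1)** Find a sign vector $s$ with $\|K^\top s\|_1\ge c_G\operatorname{sdp}(K)$, where $c_G\in(0,1]$ is an absolute constant (Alon and Naor, 2006).
- **(G2)** Find a probability vector $\pi$ such that $\|K^\top p\|_1\le2\operatorname{sdp}(K)\big(\sum_i\pi_ip_i^2\big)^{1/2}$ for all real vectors $p$.

For (G2), we may assume $K\ne0$. An approximate solution of the dual SDP gives $\lambda,\lambda'\ge0$ with $\sum_i\lambda_i+\sum_j\lambda'_j\le4\operatorname{sdp}(K)$ and
$$2p^\top Kq\le\sum_i\lambda_ip_i^2+\sum_j\lambda_j'q_j^2\qquad\text{for all real }p,q.$$
Take $q$ to be a sign vector, optimize over the scale of $p$, and set $\pi=\lambda/\sum_i\lambda_i$.

We fix $M=32/c_G$.

### B.2 Proof of Lemma 4.4

Compute a relay of value at least $\Phi/2$. Let $t$ be its length and write its value as $W/2$. Then $W\ge\Phi$, so every relay has value at most $W$. Put
$$\beta=\frac{W}{\omega R},\qquad\beta_l=2^{t-l}\beta,\qquad\text{and note that}\quad\eta\beta R=\frac WM.$$

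**Step 1: choosing the block.** The block is the intersection of three kinds of sets.

*(a) Sets on which the relay is small.* For $1\le l\le t$, let
$$B_l=\{i:|f_l(i)|\le\tau_l|r_i|\},\qquad\tau_l=\frac{4^{t-l}W}{(\omega R)^2}.$$
A truncated relay is a relay, so $\langle|f_l|,|r|\rangle\le W$. It follows that
$$\|f_l\mathbf 1_{B_l}\|^2\le\tau_lW=\beta_l^2,\qquad\|r\mathbf 1_{U\setminus B_l}\|^2\le W/\tau_l=4^{l-t}\omega^2R^2.\tag{6}$$

*(b) A set on which feedback is small.* If $t=1$, let $B_*=U$. Otherwise let $v=|f_{t-1}|$ and $K=D_rHD_v$. The field $z_{t-1}$ may be replaced by any $z$ with $|z|\le\gamma v$, so $\operatorname{sdp}(K)\le W/\gamma$. Take $\pi$ from (G2), and let
$$B_*=\{i:r_i\ne0,\ \pi_i\le r_i^2/(\omega R)^2\}.$$
Then $\|r\mathbf 1_{U\setminus B_*}\|\le\omega R$. For a real vector $w$ supported on $B_*$, applying (G2) with $p_i=w_i/r_i$ on $B_*$ and $p_i=0$ elsewhere gives
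$$\langle v,|Hw|\rangle\le\frac{2\beta}{\gamma}\|w\|.\tag{7}$$

*(c) A set on which changes to the target are small.* If $\sum_{i:a_i\ne0}r_i^2\le\omega^2R^2$, put $\tau=0$. Otherwise choose $\tau>0$, by continuity, so that
$$\sum_i\min\{r_i^2,a_i^2/\tau^2\}=\omega^2R^2.$$
Let $B_0=\{i:|a_i|\le\tau|r_i|\}$. In both cases $\|a\mathbf 1_{B_0}\|\le\tau\omega R$ and $\|r\mathbf 1_{U\setminus B_0}\|\le\omega R$.

Now set $B=B_*\cap B_0\cap B_1\cap\dots\cap B_t$ and $U'=U\setminus B$. Summing the squared residual bounds gives $\|r\mathbf 1_{U'}\|\le2\omega R$.

**Step 2: the exit.** Let $g=\eta\tau\omega^2R^2/2$. If $\tau=0$, take $u^\circ=u$. Otherwise put
$$m_i=\min\{\tau r_i^2,a_i^2/\tau\},\qquad e_i^\circ=\frac{\eta m_i}{a_ir_i},$$
with $e_i^\circ=0$ when $a_ir_i=0$. Since $m_i\le|a_ir_i|$, we have $\|e^\circ\|_\infty\le\eta$. Both $(e_i^\circ a_i)^2/\tau$ and $\tau(e_i^\circ r_i)^2$ are at most $\eta^2m_i$. By (5), the exit $u^\circ=u+e^\circ$ gains at least $(\eta-2\eta^2)\sum_im_i\ge g$.

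Call $e$ a *move* if it is supported on $B$, $\|e\|_\infty\le\eta$ and $a^\top Er\ge0$. For every move, (4) and (5) show that the state $(U',u+e)$ satisfies
$$R'\le2\omega R+2\eta R\le3\omega R,\qquad A(u+e)-A(u)\ge-2\eta^2\tau\omega R^2=-\frac{4g}{M}\ge-\frac g2.$$
For the second outcome of the lemma, it remains to find a move with $\Phi'\ge W/8$.

**Step 3: the relay survives every move.** Define fields on $U$ by $\tilde f_1=a^+$ and $\tilde f_{l+1}=H^+\tilde z_l$. Here $\tilde z_l$ vanishes on $B$. For $i\in U'$, $\tilde z_l(i)$ is the projection of $z_l(i)$ onto the ball of radius $\gamma|\tilde f_l(i)|$ about the origin. Restricted to $U'$, these fields form a relay of the state $(U',u+e)$. We claim that
$$\delta_l:=\|\tilde f_l-f_l\|\le3\eta\beta_l\qquad(1\le l\le t).\tag{8}$$
By (4) and (6), $\delta_1\le2\eta\beta_1$. Next, $\|\tilde z_l-z_l\|\le\gamma(\delta_l+\beta_l)$, and (4) gives
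$$\tilde f_{l+1}-f_{l+1}=H^+(\tilde z_l-z_l)+H^+Ef_{l+1}.$$
If (8) holds for $l$, then $\delta_l\le\beta_l=2\beta_{l+1}$, and so
$$\delta_{l+1}\le2\gamma(\delta_l+\beta_l)+2\eta\beta_{l+1}\le(8\gamma+2\eta)\beta_{l+1}\le3\eta\beta_{l+1}.$$
This proves (8).

**Step 4: choosing the move.** At least half of the relay's value $W/2$ comes from $U'$ or from $B$. We distinguish three cases.

**Case 1: $\langle|f_t|\mathbf 1_{U'},|r|\rangle\ge W/4$.** Take $e=0$. By (8),
$$\Phi'\ge W/4-3\eta\beta R=W/4-3W/M\ge W/8.$$

**Case 2: $\langle|f_t|\mathbf 1_B,|r|\rangle\ge W/4$ and $t=1$.** Take $e_i=\eta\operatorname{sgn}(a_ir_i)$ on $B$. By (5) and (6),
$$A(u+e)-A(u)\ge\eta W/4-2\eta^2\beta R\ge\eta W/8.$$
Replace the exit of Step 2 by $u+e$, and replace $g$ by $\eta W/8$. This is the first outcome of the lemma.

**Case 3: $\langle|f_t|\mathbf 1_B,|r|\rangle\ge W/4$ and $t\ge2$.** The submatrix of $K$ with rows in $B$ has SDP value at least $W/(4\gamma)$. Apply (G1) to it to obtain signs $s$ on $B$. Take $e=\pm\eta s$, with the overall sign chosen so that $a^\top Er\ge0$. Then
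$$\langle v,|HEr|\rangle\ge\frac{\eta c_GW}{4\gamma}=8W.$$
By (4), $r^+=r+HEr+Hw$, where $w=EH^+Er$ is supported on $B$ and $\|w\|\le2\eta^2R$. By (7), $\langle v,|Hw|\rangle\le4\eta^2\beta R/\gamma=4W$. Since $\langle v,|r|\rangle\le W$, we obtain
$$\langle v,|r^+|\rangle\ge3W.$$
The contribution of $B$ to this inner product is at most
$$\langle v,|r|\rangle+\beta_{t-1}\|r^+-r\|\le W+4W/M.$$
By (8), replacing $v$ with $|\tilde f_{t-1}|$ costs at most $\delta_{t-1}\|r^+\|\le12W/M$. Hence the new relay, truncated at length $t-1$, gives
$$\Phi'\ge2W-16W/M\ge W.$$

Cases 1 and 3 give the second outcome of the lemma. ∎

### B.3 Proof of Lemma 4.6

Let $z=A(u)-2^{-k}$. If $z\le0$, return $\varnothing$. Otherwise put $w_i=(1-u_i)/(1+\eta)\in[1-2\eta,1]$. Scaling all weights by a common factor does not change the fit, so the weights $w$ give $\hat\theta(u)$.

Let $\chi_i$ be independent Bernoulli variables with means $w_i$, and let $S=\{i:\chi_i=0\}$. Write $\Gamma_\chi=X^\top D_\chi X$, and define $\Gamma_w$ likewise. By the Cauchy–Binet formula and Cramer's rule, each of
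$$\det\Gamma_\chi,\qquad\operatorname{adj}\Gamma_\chi,\qquad(\operatorname{adj}\Gamma_\chi)X^\top D_\chi y$$
is affine in every $\chi_i$ separately. Its expectation is therefore its value at $\chi=w$. When $S$ is inadmissible, the first and third expressions vanish and the second is positive semidefinite.

Let $\nu$ be the law of $S$ tilted by the density $\det\Gamma_\chi/\det\Gamma_w$. It is supported on admissible sets, and
$$\mathbb E_\nu A_{-S}=A(u),\qquad\mathbb E_\nu\Gamma_\chi^{-1}\preceq\Gamma_w^{-1}\preceq2N^{-1}.$$
With $r$ the original residual, $A_{-S}=-x_{\rm test}^\top\Gamma_\chi^{-1}X_{-S}^\top r_{-S}$. The Cauchy–Schwarz inequality gives $A_{-S}^2\le\|r\|^2\,x_{\rm test}^\top\Gamma_\chi^{-1}x_{\rm test}$. Hence $\mathbb E_\nu A_{-S}^2\le2\sigma^2=2$.

The determinant is increasing in $\chi$, while the event $|S|>k$ is decreasing. By Harris's inequality they are negatively correlated, so
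$$\nu(|S|>k)\le\Pr(|S|>k)\le\binom n{k+1}(2\eta)^{k+1}\le4^{-k-1}.$$
A second application of Cauchy–Schwarz gives
$$\mathbb E_\nu\big[(A_{-S}-z)\mathbf 1_{|S|\le k}\big]\ge A(u)-\sqrt2\cdot2^{-k-1}-z>0.\tag{9}$$

It remains to find such a set deterministically. Define
$$F(\chi)=x_{\rm test}^\top(\operatorname{adj}\Gamma_\chi)X^\top D_\chi y-(x_{\rm test}^\top\hat\theta+z)\det\Gamma_\chi.$$
Then (9) says that $\mathbb E[F(\chi)\mathbf 1_{|S|\le k}]>0$. Since $F$ is affine in each coordinate, for every $x>0$ we have
$$\mathbb E\big[F(\chi)x^{|S|}\big]=\prod_i\big(w_i+(1-w_i)x\big)\cdot F\Big(\Big(\frac{w_i}{w_i+(1-w_i)x}\Big)_{i\le n}\Big).$$
The left side is a polynomial in $x$ of degree at most $n$. Interpolation therefore computes $\mathbb E[F(\chi)\mathbf 1_{|S|\le k}]$ in polynomial time, and the same holds after any coordinates are fixed to $0$ or $1$.

Fix the coordinates one at a time, keeping the conditional expectation positive. The resulting set $\hat S$ has $|\hat S|\le k$ and $F>0$. Thus it is admissible and $A_{-\hat S}>z$. ∎
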